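# ACTING REQUIRES IMAGINING: THE ROUND COMPLEXITY OF WORLD ACTION MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

A World Action Model denoises a large future video together with a small action chunk, but the robot uses only the action. We determine how much sequential computation this can save, for black-box samplers and networks with denoising loss $\varepsilon^2$. The answer is governed by the point of the training schedule where the action's signal-to-noise ratio reaches order $\varepsilon^{2/q}$. Here $q$ is the interpolation degree of the action alphabet. For **every** video distribution, any correct action sampler must imagine the video up to this point, within a logarithmic factor: after re-noising, one of its queries is close in law to the noisy video. Conversely, a video sample taken slightly past this point yields the action in one further round. If the video is binary and already decodable there, a high-accuracy action sampler can be converted into a video generator with no additional rounds. In the worst case, with $D$ video coordinates and a synchronous schedule, even a scalar action takes $\widetilde\Theta(1+\sqrt D\,\varepsilon^{1/q})$ parallel rounds.

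## 1 Introduction

World Action Models (WAMs) generate actions jointly with predicted video (Bi et al., 2026; Kim et al., 2026; Li et al., 2026). The video accounts for nearly all coordinates and is discarded once the action is known. DASH (Anonymous, 2027) exploits this imbalance. It refines denoising positions in parallel and accepts them when their estimated effect on the final action is small. Its error bound depends on calibrated sensitivities, and its guaranteed number of rounds is that of sequential sampling. This leaves open the question behind its design: *how much sequential computation can be saved by requiring only the action to be correct?*

Existing lower bounds do not answer this question. They test the whole sample, whereas an action marginal may be described by a few numbers. With an exact synchronous denoiser, those numbers can be read off in one round at nearly pure noise (Section 4.4). Even with a learned denoiser, a sampler might combine answers at many incorrect videos so that their errors cancel.

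We show that no such method avoids imagining the video. Early in the schedule, an accurate network can confuse two policies that have no action in common. Later it must distinguish them, but only near plausible videos. The policy may switch on any set of videos, so a correct sampler must visit every such set in proportion to its probability. Our contributions are as follows:

- For every video distribution and schedule, we prove that the queries of a correct action sampler contain a sample of the noisy video. We also give a one-round converse.
- For decodable binary videos, we construct a video generator from a high-accuracy action sampler while preserving the number of rounds.
- We determine, up to logarithmic factors, the worst-case round complexity of action sampling on synchronous and proportionally action-leading schedules.

## 2 Related Work

**World Action Models.** Yuan et al. (2026) ask whether test-time imagination is needed and train a model that omits it. Zhou et al. (2026) and Kapoor et al. (2026) study its effect on generalization empirically. We keep the network fixed and optimize over all samplers. Richens et al. (2025) extract transition models from goal-conditioned agents. Their conclusion is similar in spirit, but it does not concern the computation performed during sampling.

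**Complexity of Diffusion Sampling.** Xun & Price (2026) prove an $\widetilde\Omega(\sqrt D)$ query lower bound, and Chen et al. (2026) determine the trade-off between queries and score accuracy. Anari et al. (2025) achieve $\widetilde O(\sqrt D)$ rounds with exact or uniformly accurate denoisers. Under mean-square accuracy, Kou & Wang (2026) prove lower bounds of $\widetilde\Omega(D^{1/3})$ rounds for near-isotropic targets and $\Omega(D)$ for exponentially anisotropic ones. These results concern the entire sample. Our lower bound reaches exponent $1/2$ for a single scalar output, and our reductions hold for each video distribution separately.

**Techniques.** We use moment matching as in Wu & Yang (2020). Our selection argument is a variant, with density constraints, of the marriage theorem for random sets (Artstein, 1983). The hard instance combines secret sharing (Shamir, 1979), soft covering (Cuff, 2013), successive exposure (Karp et al., 1988; Anari et al., 2024), and gated oracles (Kou & Wang, 2026). The parallel sampler combines sequence-level speculation (Anari et al., 2025) and importance resampling with the anchor extrapolation of DASH.

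## 3 Preliminaries

**Joint Denoising.** Fix the conditioning, and let $X=(X^v,X^a)=(V,A)$ have law $P$. The video $V$ lies in $[-1,1]^D$. The action $A$ lies in a known finite subset $\mathcal A$ of the unit ball of $\mathbb R^k$, with $|\mathcal A|\ge2$.

The *interpolation degree* $q$ is the least degree for which polynomials represent every function on $\mathcal A$. For $K$ scalar values, $q=K-1$. For a grid with $K$ values in each coordinate, $q=k(K-1)$.

A *schedule* is a pair of nondecreasing Lipschitz signal-to-noise ratios $t_v(u),t_a(u)$, $u\in[0,1]$, starting at zero. We assume $t_a(1)\ge q$ and put $T=t_v(1)+t_a(1)$. With independent Brownian motions $W^m$, the noisy state is
$$Y_u^m=t_m(u)X^m+W^m(t_m(u)),\qquad m\in\{v,a\}.$$
A flow-matching state $(1-\tau)X+\tau\xi$ is a rescaling of this state with $t=(1-\tau)^2/\tau^2$. Throughout, $\xi$ is standard Gaussian.

Write $\mu^{(t)}$ for the law of $tV+\sqrt t\,\xi$ when $V\sim\mu$. *Re-noising* from $t$ to $s\le t$ is the map $y\mapsto(s/t)y+\sqrt{s(1-s/t)}\,\xi$. It takes $\mu^{(t)}$ to $\mu^{(s)}$ without queries.

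**Accurate Networks.** The denoiser $f_P(y,u)=\mathbb E[X\mid Y_u=y]$ is the mean of $P$ tilted by $\exp\sum_m(\langle y^m,x^m\rangle-t_m(u)|x^m|^2/2)$. A *network* is a Borel map $f(y,u)$ with $f^v\in[-1,1]^D$ and $|f^a|\le1$. For $0<\varepsilon\le1/2$, it is *$\varepsilon$-accurate* if
$$\mathcal L_P(f)=\sum_m\int_0^1\mathbb E_P|f^m-f_P^m|^2(Y_u,u)\,dt_m(u)\le\varepsilon^2. \tag{1}$$
This is the excess denoising loss with likelihood weighting. For a video-only network $g(y^v,u)$, define $\mathcal L_\mu(g)$ by the video term alone.

We use the mismatched-estimation identity (Verdú, 2010):
$$\sum_m\int_0^u\mathbb E_P|f_P^m-f_Q^m|^2\,dt_m=2\,\mathrm{KL}\big(\mathrm{Law}_P(Y_u)\,\|\,\mathrm{Law}_Q(Y_u)\big). \tag{2}$$
It holds with two clocks for the usual reason. The drift of $Y^m$ is $f_P^m\,dt_m$, so by Girsanov's theorem the left side is twice the divergence between path laws. The likelihood ratio of a path depends only on its endpoint.

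## 4 Acting and Imagining

### 4.1 Problem Formulation

An *$(N,R)$-sampler* is a randomized algorithm that makes at most $N$ network queries in $R\ge1$ parallel rounds. It may query any $(y,u)$ and perform unlimited computation. It is *$\delta$-correct over $\mu$* if its output is within total variation $\delta$ of the action marginal, for every $P$ with video marginal $\mu$ and every $\varepsilon$-accurate network. It need not output a video.

Define
$$t_-=\frac{q\,\varepsilon^{2/q}}{1000},\qquad u_-=\max\{u:t_a(u)\le t_-\},\qquad t_v^-=t_v(u_-),\qquad M=\frac{64DT}{\varepsilon^2}.$$
Appendix B constructs action laws $\nu_0,\nu_1$ with disjoint supports that an accurate network can confuse until time $u_-$. They depend only on $\mathcal A$. We write $h_0,h_1$ for their denoisers.

### 4.2 A True Future Among the Queries

Attach the known action head $h_0$ to a video network $g$, and run an action sampler on $(g,h_0)$. In this run the action is independent of the video. The sampler must nevertheless imagine the video.

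**Theorem 1 (Imagination is necessary).** *Suppose $t_v^->0$. Let $\mu$ be any video law, let $\mathcal L_\mu(g)\le\varepsilon^2/4$, and let $0<\delta<1$. Run a sampler that is $\delta$-correct over $\mu$ on $(g,h_0)$. Re-noise the video part of each query with $u>u_-$ to*
$$s=\delta^2t_v^-/\log M,$$
*and replace the other queries by zero. Then some randomized rule selects from these vectors one whose law is within total variation $3\delta$ of $\mu^{(s)}$.*

Under a suitable coupling, the list therefore contains an exact sample with probability at least $1-3\delta$. The list is produced from $g$ alone, with the original numbers of queries and rounds. The selection rule may depend on $\mu$ and $g$.

### 4.3 Round-Preserving Video Extraction

If the video can be decoded by time $u_-$, the sampler itself can be made to perform the selection.

**Theorem 2 (An action sampler yields a video generator).** *Suppose $t_v^-\ge2\log(DM)$ and $0<\delta<1$. Every $(N,R)$-sampler can be converted, as a black box, into an $R$-round algorithm making at most $N\lceil2N\log(1/\delta)\rceil$ queries to a video network $g$, with the following property. If the sampler is $\delta$-correct over a law $\mu$ on $\{\pm1\}^D$ and $\mathcal L_\mu(g)\le\varepsilon^2/4$, the output is within total variation $17N\sqrt\delta$ of $\mu$.*

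The condition on $t_v^-$ holds for *video-first* schedules, by which we mean that $t_a=0$ until $t_v$ reaches $2\log(DM)$. This is the generation order of Li et al. (2026).

### 4.4 One-Round Action Readout

**Theorem 3 (Imagination is sufficient).** *There is $C=C(\mathcal A)\ge2$ with the following property. Suppose $t_+=(C\varepsilon/\delta)^{2/q}\le1/C$, and let $u_+$ be the first time with $t_a(u_+)=t_+$. Given a sample within total variation $\delta'$ of $Y^v_{u_+}$, one round of $O_{\mathcal A}(\log(1/\varepsilon))$ queries to any $\varepsilon$-accurate network produces an action with total variation error at most $\delta+\delta'$.*

For fixed $\mathcal A$ and $\delta$, the thresholds $t_-$ and $t_+$ differ by a constant factor. For an exact synchronous network, we may take $\varepsilon$ so small that $Y^v_{u_+}$ is nearly pure noise. One round then suffices in total.

On a video-first schedule, a joint network supplies a video network with loss at most $2\varepsilon^2$. Evaluate it at $y^a=0$ until $t_v=2\log(DM)$, and use $\operatorname{sign}(y^v)$ afterwards (Appendix D bounds the resulting error). Theorem 3 then turns an $R$-round video generator into an $(R+1)$-round action sampler. Together with Theorem 2, this gives an equivalence on such schedules for every class of binary video laws. With polynomially many queries and superpolynomially small errors, acting and generating take the same number of rounds, up to one round and a constant factor in $\varepsilon$.

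## 5 Worst-Case Round Complexity

**Theorem 4 (Matching bounds).**

*(a) There is an absolute $c>0$ such that the following holds for every schedule. If*
$$R\le c\,\frac{\sqrt{D\min(1,t_v^-)}}{\log^{3/2}(DTN/\varepsilon)},$$
*then for every $(N,R)$-sampler there are a law $P$ and an $\varepsilon$-accurate network on which its output lies in the support of the action marginal with probability at most $0.52$.*

*(b) Let $t_v=rt_a$ with $0<r\le1$. Fix $\mathcal A$ and $\delta$, and let $\varepsilon\le c(\mathcal A,\delta)$. Some sampler is $\delta$-correct over every video law and uses $\mathrm{poly}(D/\varepsilon)$ queries in*
$$O_{\mathcal A,\delta}\big((1+\sqrt{rD}\,\varepsilon^{1/q})\log^2(D/\varepsilon)\big)$$
*rounds.*

For fixed $\delta<0.48$ and polynomially many queries, the complexity in (b) is thus $\widetilde\Theta(1+\sqrt{rD}\,\varepsilon^{1/q})$.

**Q1: Do action chunks admit a polynomial saving?** Consider $K$ bins in each of $k$ action coordinates in $[-1,1]$, noised at the same rate as the video. Scaling to the unit ball gives $t_a=kt_v$, so $t_v^-=(K-1)\varepsilon^{2/q}/1000$. Once $k(K-1)\ge\log(1/\varepsilon)$, the lower bound is the full $\widetilde\Omega(\sqrt D)$. Once $K$ exceeds a large constant times $\log(DM)$, Theorem 2 applies to this synchronous schedule as well.

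**Q2: Does a tolerance on the action help?** Suppose a sampler approximates scalar action laws on $[-1,1]$ within Wasserstein-1 distance $\delta\le1/4$. Take $q+1$ equally spaced actions, where $q=\lfloor1/(4\delta)\rfloor$. Rounding the output gives a supported action with probability at least $3/4$. A synchronous model therefore still requires $\widetilde\Omega(\sqrt D\,\varepsilon^{O(\delta)})$ rounds.

**Q3: What removes the dependence on the video?** The training schedule does. If $r\le1/D$, polylogarithmically many rounds suffice. If the network is accurate along a schedule with $t_v(u_+)=0$, Theorem 3 needs no imagination at all.

## 6 Conclusion

Under a mean-square guarantee, a correct action sampler must imagine the video until the action becomes statistically resolvable. For decodable binary videos, a sufficiently accurate sampler is already a video generator. The worst-case cost is determined by the schedule, the training error and the interpolation degree of the actions. No acceptance rule can reduce it by more than logarithmic factors.

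# APPENDIX

## A Limitations

The necessity results concern samplers that work for every policy and every network satisfying (1). The networks constructed below may be discontinuous. Restricting the policies, assuming additional regularity, or reweighting the loss can change the answer. Theorem 1 does not give a selection rule computable from $g$, and Theorem 2 gives one only under its stronger hypotheses. The constants in the upper bounds can grow rapidly with $k$ and $q$.

## B Indistinguishable Policies

**Lemma 5 (Hidden pair).** *There are laws $\nu_0,\nu_1$ on $\mathcal A$ with disjoint supports such that $\mathrm{KL}(\nu_1^{(t_-)}\|\nu_0^{(t_-)})\le\varepsilon^2/16$.*

*Proof.* By minimality of $q$, some nonzero signed measure on $\mathcal A$ annihilates all polynomials of degree below $q$. Let $\nu_0,\nu_1$ be its normalized positive and negative parts.

For the estimate, translate both laws so that $\nu_0$ is centered. Then $|a|\le2$ on their supports, and $\int|a|^2d\nu_0\le1$. Put $t=t_-$ and
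$$L_i(z)=\int e^{\sqrt t\langle z,a\rangle-t|a|^2/2}\,d\nu_i(a).$$
Jensen's inequality gives $L_0\ge e^{-t/2}$. Bounding KL by $\chi^2$ yields
$$\mathrm{KL}\le e^{t/2}\,\mathbb E(L_1-L_0)^2(\xi)=e^{t/2}\iint e^{t\langle a,a'\rangle}d(\nu_1-\nu_0)^{\otimes2}\le4e^{t/2}\sum_{j\ge q}\frac{(4t)^j}{j!}.$$
Since $t\le q/1000$, this is at most $4e^{5t}(4et/q)^q\le4(11t/q)^q\le\varepsilon^2/16$. □

For a Borel set $B$ of videos, let $P_B$ draw $V\sim\mu$ and then $A\sim\nu_{\mathbf 1_B(V)}$. Let $\|\cdot\|_B$ be the seminorm for which $\mathcal L_{P_B}(f)=\|f-f_{P_B}\|_B^2$. Write $f^0=(g,h_0)$, where $\mathcal L_\mu(g)\le\varepsilon^2/4$.

**Lemma 6 (Early loss).** *For every $B$,*
$$\|f^0-f_{P_\emptyset}\|_B\le\varepsilon/2,\qquad\|\mathbf 1_{u\le u_-}(f_{P_B}-f_{P_\emptyset})\|_B^2\le\varepsilon^2/8.$$

*Proof.* The first difference has only a video component and depends only on $(y^v,u)$. The law of $Y^v_u$ does not depend on $B$, which gives the first bound. For the second, apply (2). Adjoining $V$ can only increase the divergence, and it is then at most $\mu(B)\varepsilon^2/16$ by Lemma 5. □

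## C Selection of a True Future

Let $\Pi$ be the law of the list $z_j=(y_j^v,u_j)$, $j\le N$, queried on $f^0$. Pad shorter lists with $(0,0)$. Draw an independent time $U\in(u_-,1]$ with law proportional to $d(t_v+t_a)$. Let $\Gamma$ be the joint law of $V\sim\mu$ and $z=(Y_U^v,U)$.

**Lemma 7 (Hitting inequality).** *If Borel sets $B,E$ satisfy $\Gamma(z\notin E\mid V=v)\le1/M$ for all $v\in B$, then*
$$\Pi(\text{some }z_j\in E)\ge\mu(B)-2\delta.$$

*Proof.* Let $f$ equal $f_{P_B}$ when $(y^v,u)\in E$, and $f^0$ otherwise. We first show that $f$ is accurate for $P_B$.

Fix $u>u_-$. Write the densities of $Y_u$ under $P_B$ and $P_\emptyset$ as $\rho+\rho_1$ and $\rho+\rho_0$, where $\rho$ is the common contribution of $V\notin B$. The two posteriors share that component. Their total variation distance $d(y)$ therefore satisfies
$$(\rho+\rho_1)\,d\le\rho_1+\frac{\rho\,(\rho_0-\rho_1)_+}{\rho+\rho_0}\le\rho_0+\rho_1.$$
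In either modality, the squared distance between the posterior means is at most $4D\,d(y)$. Over $\{(y^v,u)\notin E\}$, both $\rho_0$ and $\rho_1$ integrate to $\Pr(V\in B,\ (Y_u^v,u)\notin E)$. Integrating over $u$ gives
$$\|\mathbf 1_{u>u_-}\mathbf 1_{E^c}(f_{P_B}-f_{P_\emptyset})\|_B^2\le8DT/M=\varepsilon^2/8.$$
By Lemma 6, $\|f-f_{P_B}\|_B\le\varepsilon/2+(\varepsilon^2/8+\varepsilon^2/8)^{1/2}=\varepsilon$.

The sampler thus outputs an element of $\operatorname{supp}\nu_1$ with probability at least $\mu(B)-\delta$ on $f$. On $f^0$, which is accurate for $P_\emptyset$, that probability is at most $\delta$. With common randomness, the runs coincide unless the run on $f^0$ queries $E$. □

*Proof of Theorem 1.* Let $\mathcal K$ consist of pairs $(p,\sigma)$ such that:

- $p\in L^\infty(\Gamma)$, with $0\le p\le M$ and $\mathbb E_\Gamma[p\mid V]=1$;
- $\sigma\in L^\infty(\Pi)^N$ takes values in the probability simplex.

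This set is convex and weak-* compact. For a Borel function $\varphi$ with values in $[0,1]$, put
$$H(p,\sigma;\varphi)=\mathbb E_\Pi\sum_j\sigma_j\varphi(z_j)-\mathbb E_\Gamma[p\,\varphi(z)].$$

Fix $\varphi$, and let $\ell(v)$ be the least $x\in[0,1]$ with $\Gamma(\varphi\le x\mid v)\ge1/M$. Choose
$$p=\frac{\mathbf 1\{\varphi(z)\le\ell(v)\}}{\Gamma(\varphi\le\ell(v)\mid v)},$$
and let $\sigma$ select a maximizer of $\varphi(z_j)$. Then $\mathbb E_\Gamma[p\varphi]\le\mathbb E\ell(V)$. Apply Lemma 7 with $B=\{\ell>x\}$ and $E=\{\varphi>x\}$, and integrate over $x\in[0,1]$. This gives
$$\mathbb E_\Pi\max_j\varphi(z_j)\ge\mathbb E\ell(V)-2\delta.$$
Hence $\max_{\mathcal K}H\ge-2\delta$ for every $\varphi$.

The minimax theorem (Fan, 1953) exchanges maximum and infimum for a biaffine function on two convex sets, provided the maximizing set is compact and the function is continuous on it. Thus a single pair $(p,\sigma)$ has $H\ge-2\delta$ for all $\varphi$. The query selected by $\sigma$ is therefore within total variation $2\delta$ of the $z$-marginal of $p\Gamma$.

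Under $p\Gamma$, the video still has law $\mu$. Write $z=(tV+\sqrt t\,\zeta,U)$, where $t=t_v(U)\ge t_v^-$. By the chain rule, the divergence of $\zeta$ from a standard Gaussian, conditional on $(V,U)$, averages to at most $\mathrm{KL}(p\Gamma\|\Gamma)\le\log M$. Re-noising produces
$$sV+\sqrt s\,\big(\sqrt{s/t}\;\zeta+\sqrt{1-s/t}\;\xi\big).$$
By the Gaussian logarithmic Sobolev inequality (Gross, 1975), the map $\zeta\mapsto\sqrt\gamma\,\zeta+\sqrt{1-\gamma}\,\xi$ multiplies divergence from the standard Gaussian by at most $\gamma$. The re-noised vector thus has divergence at most $(s/t_v^-)\log M=\delta^2$ from $\mu^{(s)}$. Pinsker's inequality completes the proof. □

## D Extraction of a Video Generator

*Proof of Theorem 2.* For $B\subseteq\{\pm1\}^D$, let $f^{(B)}=f^0$ when $u\le u_-$. For $u>u_-$, put $\hat v=\operatorname{sign}(y^v)$, with ties resolved to $+1$, and define
$$f^{(B)}(y,u)=\big(\hat v,\ h_{\mathbf 1_B(\hat v)}(y^a,u)\big).$$
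At these later times, $\Pr(\hat v\ne V)\le De^{-t_v^-/2}\le1/M$. When $\hat v=V$, the answer equals $\mathbb E_{P_B}[X\mid V,Y_u]$. By Jensen's inequality, the later times contribute at most $4DT/M=\varepsilon^2/16$ to the loss. By Lemma 6, the earlier times contribute at most $(1/2+1/\sqrt8)^2\varepsilon^2<0.73\,\varepsilon^2$. Hence $f^{(B)}$ is accurate for $P_B$.

A *trial* chooses $j$ uniformly from $\{1,\dots,N\}$ and runs the sampler. It numbers the distinct decoded videos in order of first appearance, processing each batch in a fixed order. It answers as if $B$ consisted only of the $j$th video. It returns that video if it exists and the sampler's output lies in $\operatorname{supp}\nu_1$. Define
$$a(F)=N\Pr(\text{a trial returns an element of }F).$$

Fix $F$, and put each of its elements into $B$ independently with probability $x=\sqrt\delta/N$. By correctness, the output on $f^{(B)}$ lies in $\operatorname{supp}\nu_1$ with probability within $\delta$ of $x\mu(F)$.

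We can generate this run with $N$ independent coins of bias $x$: the $j$th video belongs to $B$ exactly when it lies in $F$ and coin $j$ shows heads. The probability of an output in $\operatorname{supp}\nu_1$ has three parts.

1. Runs with at least two heads contribute at most $(xN)^2=\delta$.
2. The remaining runs that encounter no element of $B$ agree with the run on $f^{(\emptyset)}$. They contribute at most $\delta$.
3. Runs with exactly one head that encounter $B$ contribute $x(1-x)^{N-1}a(F)$.

Thus $|(1-x)^{N-1}a(F)-\mu(F)|\le3\delta/x$. Since $a(F)\le N$,
$$|a(F)-\mu(F)|\le3\delta/x+xN^2=4N\sqrt\delta.$$
We may assume this is at most $1/2$. A trial then succeeds with probability at least $1/(2N)$, and its conditional output law is within $16N\sqrt\delta$ of $\mu$. Run $\lceil2N\log(1/\delta)\rceil$ trials in parallel and return the successful one of least index. All trials fail with probability at most $\delta$. □

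## E Readout from Action Moments

*Proof of Theorem 3.* We may assume the video sample is exact, at a cost of $\delta'$. Implicit constants depend only on $\mathcal A$. Put $s=\sqrt{t_+}$, which is as small as needed when $C$ is large.

Draw $t$ uniformly from $[s^2/2,s^2]$, and let $u$ be the first time with $t_a(u)=t$. Re-noise the video to time $u$, obtaining $y$. Let $p$ be the law of $A$ given $Y_u^v=y$. Then
$$f_P^a((y,\theta),u)=\nabla\log Z(\theta),\qquad Z(\theta)=\sum_ap(a)e^{\langle\theta,a\rangle-t|a|^2/2}.$$

By (1), the squared error of the action head at $Y_u$ has mean at most $2\varepsilon^2/s^2$. Given $(t,y)$, the density of $Y_u^a$ is $\Omega(s^{-k})$ on $[0,(q+1)s]^k$. Draw $\theta_0$ uniformly from $[0,s]^k$. For each multi-index $|\alpha|\le q$ and each fixed $x\in[0,1]$, the expected error at $\theta_0+xs\alpha$ is consequently $O(\varepsilon/s)$.

Let $\tilde p(a)\propto p(a)e^{\langle\theta_0,a\rangle-t|a|^2/2}$, and define
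$$\psi_\alpha=\log\sum_a\tilde p(a)e^{s\langle\alpha,a\rangle}=\int_0^1s\big\langle\alpha,\nabla\log Z(\theta_0+xs\alpha)\big\rangle\,dx.$$
If $8qs\le1$, the integrand is analytic and bounded by one on the complex disk $|x|\le2$. Its Taylor polynomial of degree $n$ has error at most $2^{-n}$ on $[0,1]$. The $n$-point Gauss–Legendre rule integrates this polynomial exactly and has positive weights summing to one.

Apply the rule to the network with $n=\lceil\log_2(1/\varepsilon)\rceil$. In one round, we estimate every $\psi_\alpha$ with expected error $O(\varepsilon)$. Both $\psi_\alpha$ and its estimate are bounded by $qs$ in absolute value, so the same error bound holds for $e^{\psi_\alpha}$.

Put $\chi(a)_i=(e^{sa_i}-1)/s$. By binomial expansion, we obtain all moments $\sum_a\tilde p(a)\chi(a)^\alpha$, $|\alpha|\le q$, with expected error $O(\varepsilon/s^q)$. As $s\to0$, the matrix $(\chi(a)^\alpha)_{\alpha,a}$ converges to $(a^\alpha)_{\alpha,a}$, whose columns are independent by the definition of $q$. It therefore has a uniformly bounded left inverse for small $s$.

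Apply this inverse, project onto the simplex, and undo the known bounded tilt. The resulting estimate of $p$ has expected total variation error $O(\varepsilon/s^q)$, which is at most $\delta$ for large $C$. Sample from this estimate. The average of $p$ is the action marginal, which proves the claim. □

## F Parallel Sampling up to the Threshold

*Proof of Theorem 4(b).* Replace $V$ by $\sqrt r\,V$ and use $t=t_a$ as time. The schedule becomes synchronous, the loss is unchanged, and $|X|^2\le D_r:=rD+1$. By Theorem 3, it suffices to sample $Y_{t_+}$.

**Discretization.** Let $n=2^L$ be the least power of two with $\Delta=t_+/n\le\varepsilon^2/D_r$. Use the grid $t_j=(j+\omega)\Delta$, $0\le j\le n$, with $\omega$ uniform on $(0,1)$. Let $f_j$ and $m_j$ be the network answer and the true denoiser at position $j$, and put $e_j=|f_j-m_j|$. Under the true law, $(m_j)$ is a martingale and $\mathbb E\,\Delta\sum_je_j^2\le\varepsilon^2$.

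The Euler chain starts from $\mathcal N(0,t_0I)$ and has increments $\Delta f_j+\sqrt\Delta\,\xi_j$. By Girsanov's theorem, the divergence of the true grid path from this chain is at most
$$\frac{\Delta D_r}2+\Delta\sum_{j<n}\mathbb E\big(e_j^2+|m_{j+1}-m_j|^2\big)\le3\varepsilon^2.$$
Their total variation distance is at most $2\varepsilon$.

**Segments.** Draw $j_0$ uniformly from $\{1,\dots,n\}$, and give anchor $b$ the window width $w(b)=\gcd(b+j_0,n)$. Then $\mathbb Ew(b)=1+L/2$. Starting from $b=0$, let the next anchor $b'$ be the first $j>b$ such that
$$j=\min(n,b+w(b))\qquad\text{or}\qquad\Delta\sum_{i=b}^j|f_i-f_b|^2>1. \tag{3}$$
Let $S$ count the segments satisfying the second condition. For each of them,
$$1<3\Delta\sum_{b<i\le b'}e_i^2+3\Delta w(b)e_b^2+3\Delta(b'-b)\max_{b\le i\le b'}|m_i-m_b|^2.$$
For nonnegative $x,y$, the inequality $1<x+y$ implies $1\le2x+\sqrt{2y}$. Summing over segments and applying Cauchy–Schwarz gives
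$$S\le6\Delta\sum_i(1+w(i))e_i^2+\Big(6t_+\sum_{\text{segments}}\max_{b\le i\le b'}|m_i-m_b|^2\Big)^{1/2}.$$
The anchors are bounded stopping times. By Doob's inequality and orthogonality of martingale increments, the last sum has mean at most $4D_r$ under the true law. Therefore
$$\mathbb ES\le(12+3L)\varepsilon^2+5\sqrt{t_+D_r}.$$
Completing a window either reaches $n$ or at least doubles $w$. Hence there are at most $(S+1)(L+1)$ segments.

**One round per segment.** After an initial query for $f_0$, proceed from each anchor as follows. Draw $G$ independent paths across the window with increments $\Delta f_b+\sqrt\Delta\,\xi_i$. Query all their states in parallel and cut each path according to (3). The likelihood ratio of the Euler chain on a cut path is
$$\Lambda=\exp\sum_{b\le i<b'}\Big(\sqrt\Delta\,\langle f_i-f_b,\xi_i\rangle-\tfrac\Delta2|f_i-f_b|^2\Big).$$
Minimality of $b'$ gives $\Delta\sum_{b\le i<b'}|f_i-f_b|^2\le1$. Thus $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2\le e$.

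Select a path with probability proportional to $\Lambda$. Comparing normalized and unnormalized weights bounds the total variation error by $\mathbb E|G^{-1}\sum\Lambda-1|\le\sqrt{e/G}$. The answer at the new anchor is already available.

Stop after $R=\lceil\delta^{-1}(L+1)(1+\bar S)\rceil$ segments, where $\bar S$ is the bound on $\mathbb ES$, and take $G=\lceil eR^2/\delta^2\rceil$. Truncation and resampling each cost at most $\delta$. Re-noise the endpoint to $t_+$ and apply Theorem 3. The total error is at most $2\varepsilon+3\delta$. Rescaling $\delta$ and substituting $t_+=O_{\mathcal A,\delta}(\varepsilon^{2/q})$ proves the claim. □

## G The Round Lower Bound

The hard video encodes $n$ secrets that become readable in a fixed order. The network reveals a few secrets beyond those a query already demonstrates. It reveals the policy only after all secrets have been demonstrated.

**Construction.** For a large absolute constant $C_0$, put
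$$\lambda=\lceil C_0\log(DTN/\varepsilon)\rceil,\qquad\kappa=4\lambda,\qquad r_0=\lceil1/\min(1,t_v^-)\rceil.$$
Let $n$ be the largest integer with $100\kappa n^2r_0\le D$, and put $\Lambda=100\kappa n$. For small $c$, the hypothesis of Theorem 4(a) gives $R\lambda\le n$.

Fix distinct nonzero points $\alpha_1,\dots,\alpha_n$ of the field with $2^\kappa$ elements. Independently for $\ell\le n$, draw a uniform polynomial $p_\ell$ of degree below $\ell$. The *secrets* are $S_\ell=p_\ell(0)$. Block $i$ carries
$$U_i=\big(p_1(\alpha_i),\dots,p_n(\alpha_i),\ \text{a uniform string of }\rho_i\text{ bits}\big),$$
where the $\rho_i$ are independent and uniform on $\{1,\dots,12\kappa n\}$.

A codebook $x_i$ assigns an independent uniform word in $\{\pm1\}^\Lambda$ to every possible value of $U_i$. The video consists of the words $V_i=x_i(U_i)$, with each sign repeated $r_0$ times, followed by zeros. The *public data* are $\rho$, the codebooks, and an independent seed for the decoder below. Let $\mu_S$ be the video law given these data and $S$.

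Put $d_j=\kappa(n-j+1)$ and $F(I)=\sum_{j\le|I|}d_j+\sum_{i\in I}\rho_i$. Polynomial interpolation gives three facts.

1. $U_I$ is uniform on a binary linear space of size $2^{F(I)}$. Given $S$, it is uniform on an affine space of size $2^{F(I)-\kappa|I|}$.
2. $U_I$ determines $S_{\le|I|}$.
3. $S_{>|I|}$ is uniform and independent of $U_I$.

**Margins.** Fix a time $u$, and write $Y$ for the noisy video. In Lemmas 8–10, probabilities include the public data and the secrets. The block pairs $(V_i,Y_i)$ are then independent, identically distributed, and independent of $(\rho,U)$.

Let $2^{\iota_i(x)}$ be the likelihood of $Y_i$ under the word $x$, divided by its average over all words. Define $b_i=\iota_i(V_i)-\rho_i$, and order these values as $b_{(1)}\ge\dots\ge b_{(n)}$. Let $J\ge0$ be the largest index such that $b_{(j)}\ge d_j+\kappa$ for all $j\le J$.

**Lemma 8 (Narrow transition).** *Except with probability $n^22^{-\lambda}$, we have $b_{(i)}\le d_i-4\kappa$ for all $i\ge J+\lambda$. If $u>u_-$, then $J=n$ except with probability $n2^{-\kappa n}$.*

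*Proof.* A violation at $i=J+l$, $l\ge\lambda$, places $l$ margins in $(d_i-4\kappa,\ d_{J+1}+\kappa)$. This interval has length $\kappa(l+4)$. By the randomness of $\rho$, each margin falls in a fixed such interval with probability at most $l/(6n)$. At least $l$ do so with probability at most $\binom nl(l/6n)^l\le2^{-l}$. There are at most $n^2$ pairs $(J,i)$.

If $u>u_-$, each repeated sign has signal-to-noise ratio at least one. Its observation law is at total variation distance at least $1/3$ from the mixture over both signs. Their Hellinger affinity is therefore at most $\sqrt{8/9}$, so $\mathbb E2^{-\iota_i(V_i)/2}\le(8/9)^{\Lambda/2}$. Markov's inequality gives $\Pr(\iota_i(V_i)<14\kappa n)\le2^{-\kappa n}$. Outside these events, every $b_i\ge2\kappa n\ge d_1+\kappa$. □

**Lemma 9 (Public decoding).** *There is a decoder $\hat S(y,u)$, depending only on the public data, such that $\hat S_{\le J}(Y,u)=S_{\le J}$ except with probability $6n^22^{-\kappa}$.*

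*Proof.* A *candidate* is a set $I$ together with a possible value $U'_I$ of $U_I$. Give it weight
$$n^{-|I|}\,2^{\sum_{i\in I}\iota_i(x_i(U'_i))-F(I)}.$$
Use the public seed to choose a candidate in proportion to its weight. Interpolate the first $|I|$ secrets and set the others to zero. It suffices that the candidate agree with $U$ on at least $J$ blocks.

Condition on $(\rho,U,V,Y)$. Let $\omega(I)$ be the weight of the true candidate $(I,U_I)$, and put $W_j=\sum_{|I|=j}\omega(I)$. Unused codewords remain independent and uniform, and each has $\mathbb E2^{\iota_i}=1$. For $I\supseteq I_0$, at most $2^{F(I)-F(I_0)}$ candidates on $I$ agree with $U$ exactly on $I_0$. The expected weight of all candidates with agreement set $I_0$ is thus at most
$$\omega(I_0)\sum_{I\supseteq I_0}n^{-|I\setminus I_0|}\le e\,\omega(I_0).$$

For $j\le J$, every set of size $j-1$ omits one of the $j$ blocks with largest margins. Adding that block multiplies $\omega$ by at least $2^\kappa/n$. Each set arises in this way at most $n$ times, so $W_{j-1}\le n^22^{-\kappa}W_j$. The total weight is at least $W_J$. Hence the failure probability is at most $e\sum_{j<J}W_j/W_J\le6n^22^{-\kappa}$. □

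**The video network.** Let $\pi(y,u)$ be the length of the common prefix of $\hat S(y,u)$ and $S$, and put $\tau=\min(n,\pi+\lambda)$. Given the public data and $(y,u)$, this is a stopping time for $S_1,S_2,\dots$. Define $g_S(y,u)$ to be
$$\mathbb E[V\mid\text{public data},\ Y=y,\ S_{\le j}]\quad\text{evaluated at }j=\tau.$$
Bayes' formula defines this for every $y$. Let $g_S^*$ be the true denoiser of $\mu_S$, and put $\eta=12n^22^{-\lambda}$.

**Lemma 10 (Later secrets do not matter).** *For every $u$, $\mathbb E|g_S-g_S^*|^2(Y,u)\le8D\eta$.*

*Proof.* Fix a block $i_0$.

*Step 1: additional observations.* Put $\beta_i=\lceil\max(\iota_i(V_i),0)\rceil\in\{0,\dots,\Lambda\}$ and $O_i=(Y_i,\beta_i)$. Let $w_i$ be the density of $V_i$ given $O_i$, relative to a uniform word. Then $w_i\le2^{\beta_i}/\Pr(\beta_i\mid Y_i)$.

Each of the events $\iota_i(V_i)<-\lambda$ and $\Pr(\beta_i\mid Y_i)<2^{-2\lambda}$ has probability at most $2^{-\lambda}$. Consequently, except with probability $2n2^{-\lambda}$,
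$$\tilde b_i:=\log_2\max w_i-\rho_i\le b_i+\kappa\qquad\text{for all }i.$$

Let $\tilde J\ge0$ be the least index such that $\tilde b_{(i)}\le d_i-3\kappa$ for all $i>\tilde J$. Let $G$ consist of $i_0$ and the $\tilde J$ blocks with largest $\tilde b_i$. This set is a function of $(O,\rho)$. Outside the exceptional events above and in Lemmas 8 and 9, we have $\tilde J\le J+\lambda-1$ and $\pi\ge J$. Therefore
$$\Pr(\tau<|G|)\le9n^22^{-\lambda}. \tag{4}$$

*Step 2: soft covering.* Condition on $O,\rho,U_G,S$, and the codebooks in $G$. Relative to uniform codebooks, those outside $G$ have density
$$\mathcal D=\mathbb E_U\Big[\prod_{i\notin G}w_i(x_i(U_i))\Big],$$
where $U$ has its prior law given $(\rho,U_G,S)$. For two independent such copies $U,U'$,
$$\mathbb E\mathcal D^2\le\sum_{I\subseteq G^c}\Pr(U_I=U'_I)\prod_{i\in I}\max w_i.$$
By Fact 1,
$$\log_2\Pr(U_I=U'_I)=-\sum_{i\in I}\rho_i-\sum_{l\le|I|}(d_{|G|+l}-\kappa).$$
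The $l$th largest $\tilde b_i$ in $I$ is at most $d_{\tilde J+l}-3\kappa\le d_{|G|+l}-2\kappa$. Each summand is thus at most $2^{-\kappa|I|}$, and $\mathbb E\mathcal D^2\le1+2n2^{-\kappa}$.

It follows that replacing the codebooks outside $G$ by independent uniform ones changes the law of
$$\Xi=(O,\ \text{public data},\ U_G,\ S)$$
by at most $\sqrt{n2^{-\kappa}}$ in total variation.

*Step 3: resampling.* Under the modified law, Fact 3 shows that $S_{>|G|}$ is uniform given all other components of $\Xi$. Since $\tau$ is a stopping time, replacing $S_{>\tau}$ by fresh uniform symbols preserves this law on $\{\tau\ge|G|\}$. By (4), the same replacement changes the original law by at most
$$3\sqrt{n2^{-\kappa}}+9n^22^{-\lambda}\le\eta.$$

Consider $\langle V-g_S,\ g_S^*-g_S\rangle$ restricted to the $r_0\Lambda$ coordinates of block $i_0$. It is a function of $\Xi$, bounded by $4r_0\Lambda$ in absolute value. Its original mean is the mean squared error of $g_S$ on that block. After resampling its mean is zero, because $g_S$ is the conditional mean of $V$ given the public data, $Y$ and $S_{\le\tau}$. The error on the block is therefore at most $8r_0\Lambda\eta$. Summing over blocks proves the lemma. □

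*Proof of Theorem 4(a).* Draw a uniform bit $\theta$, and take $P=\mu_S\otimes\nu_\theta$. The video head is $g_S$. The action head is $h_\theta$ if $u>u_-$ and $\hat S(y^v,u)=S$, and is $h_0$ otherwise.

By (2) and Lemma 5, the action loss before $u_-$ is at most $\varepsilon^2/8$. At each later time, Lemmas 8 and 9 give $\hat S=S$ except with probability $\eta$. With Lemma 10, the remaining loss is bounded, for both values of $\theta$, by a random variable of mean at most $8DT\eta$. For large $C_0$, both networks are therefore $\varepsilon$-accurate with probability at least $0.99$.

Call round $i$ *ordinary* if all its queries have $\pi\le(i-1)\lambda$. Given its queries and the public data, whether it is ordinary is determined by $S_{\le i\lambda}$. If it is, so are its answers. They do not depend on $\theta$, since $(R-1)\lambda<n$.

Suppose the first $i-1$ rounds are ordinary. This event and the queries of round $i$ are determined by the public data, the sampler's randomness and $S_{\le(i-1)\lambda}$. Each query then guesses the independent symbol $S_{(i-1)\lambda+1}$ with probability $2^{-\kappa}$. All rounds are thus ordinary except with probability $RN2^{-\kappa}\le0.01$.

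When all rounds are ordinary, the output is the same for both values of $\theta$. Since $\nu_0$ and $\nu_1$ have disjoint supports, the output lies in $\operatorname{supp}\nu_\theta$ with probability at most $0.505$. Conditioning on accuracy raises this to at most $0.505/0.99<0.52$. Some fixed accurate instance satisfies the same bound. □
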